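# Discrepancy Minimization and Schatten Norm Regression Are P-Hard to Approximate within a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the squared loss, the discrepancy minimization algorithm for domain adaptation reweights a source sample so as to minimize the spectral norm of a difference of second-moment matrices. The method of Cortes and Mohri reaches relative accuracy $\epsilon$ in $O(\sqrt{r\log r}/\epsilon)$ iterations, where $r$ is the rank. We study whether a polynomial dependence of this kind is necessary. We prove that, for some $\delta>0$, approximating the minimal discrepancy within a factor $N^\delta$ on instances of size $N$ is P-hard under polynomial-size NC reductions. This holds even when the weights may be arbitrary real numbers, in which case the Frobenius norm version of the problem is ordinary least squares. We obtain the same result for every Schatten $p$-norm with fixed rational $p>2$, and for Schatten $p$-norm minimization under linear equations with fixed rational $1\le p<2$. Thus, unless P = NC, no method consisting of polylogarithmically many matrix products and linear system solves achieves even these polynomial factors. The results are worst-case statements about relative error, and the hard samples use the linear kernel. The main tool is a new small-bias set of polynomial size whose bias is certified by an exact decomposition into Hadamard bilinear forms.

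*Key words:* domain adaptation, discrepancy, spectral norm, parallel complexity, hardness of approximation.

## 1 Introduction

When training and test points follow different distributions, a common remedy is to reweight the training sample. Mansour et al. [20] proposed choosing the weights that minimize the *discrepancy*, a measure of dissimilarity built from the loss function and the hypothesis set. Cortes and Mohri [6] developed this approach for regression. They proved pointwise loss guarantees in terms of the discrepancy, and showed that for the squared loss, with or without kernels, the best weights minimize the spectral norm of an affine combination of rank-one matrices.

The practical value of the approach depends on the cost of that minimization. With the Frobenius norm in place of the spectral norm, the objective is quadratic. It is then the kernel mean matching objective [12] for the squared kernel, and its minimizer is within a factor $\sqrt r$ of optimal. Starting from that point and using the smoothing technique of Nesterov [24], Cortes and Mohri reach relative accuracy $\epsilon$ in $O(\sqrt{r\log r}/\epsilon)$ iterations. Each iteration consists of matrix powers and quadratic programs. They also suggest that the rank-one structure may permit savings in time and space.

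A natural question is whether the number of iterations can be made nearly independent of the dimension. Several related problems admit such algorithms. Positive linear programs [19] and packing semidefinite programs [14] can be solved to constant relative error in polylogarithmic depth, and matrix multiplicative weights give additive guarantees in few iterations [2]. For norm minimization with relative error, the known bounds remain polynomial, even for vector and block norms [1, 15, 21].

The known lower bounds do not explain this difference. Those for parallel convex optimization [23, 5] concern algorithms that see the objective only through a local oracle. Linear programming is P-hard [10], also approximately [26], and Kalai et al. [16] obtained strong conditional space lower bounds for it from no-signaling proofs. These results concern programs with inequality constraints. The constraint that weights be non-negative can similarly encode a linear program, but it does so for every norm, including the Frobenius norm. Hardness of that kind resides in a single quadratic program and says nothing about the number of iterations. We know of no published result showing that minimizing a Schatten norm over an affine space is P-hard to approximate, even within a constant factor.

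In this paper, we prove such a result with a polynomial factor and a reduction of polynomial size. It shows that, unless P = NC, the Frobenius norm is the only Schatten norm with a rational or infinite exponent whose minimum over an affine space can be approximated well in polylogarithmic depth. It also shows that the rank-one structure of discrepancy minimization does not remove this obstacle.

In Section 2, we describe the optimization problem and the model of computation. Section 3 states the results. Section 4 contains the main construction, a short equality test whose error has a spectral certificate. In Section 5, we use it to reduce circuit evaluation to discrepancy minimization.

## 2 Preliminaries

### 2.1 Learning scenario and discrepancy

The learner receives source points $\mathbf x_1,\dots,\mathbf x_m$ and an unlabeled target sample with empirical distribution $\widehat P$. Repeated points are allowed. The labels play no role in the choice of the weights.

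For the squared loss and $H=\{\mathbf x\mapsto \mathbf w\cdot\mathbf x:\|\mathbf w\|_2\le1\}$, the discrepancy between $\widehat P$ and the source sample weighted by $\mathbf z$ is

$$\max_{h,h'\in H}\Big|\mathop{\mathbb E}_{\widehat P}[(h-h')^2]-\sum_{i=1}^m z_i\,(h-h')^2(\mathbf x_i)\Big|=4\|\mathbf M(\mathbf z)\|,$$

where $\|\cdot\|$ is the spectral norm and

$$\mathbf M(\mathbf z)=\mathbf M_0-\sum_{i=1}^m z_i\mathbf x_i\mathbf x_i^\top,\qquad \mathbf M_0=\mathop{\mathbb E}_{\widehat P}[\mathbf x\mathbf x^\top].\tag{1}$$

Discrepancy minimization (DM) minimizes $\|\mathbf M(\mathbf z)\|$ over the simplex $\Delta_m$.

We write $\|\cdot\|_{(p)}$ for the Schatten $p$-norm, the $\ell_p$ norm of the singular values. The cases $p=1,2,\infty$ are the nuclear, Frobenius and spectral norms. The smooth objective of [6] is $\frac12\|\mathbf M(\mathbf z)\|_{(p)}^2$ for an even integer $p$.

### 2.2 Model of computation

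An instance has *size at most $N$* if its points have integer coordinates and if the dimension, the sample sizes and the absolute values of the coordinates are at most $N$.

A function is in NC if it is computed by uniform Boolean circuits of polynomial size and polylogarithmic depth. Matrix products, ranks, linear systems and least-squares problems over the rationals are in NC [7, 4].

The circuit value problem asks for the output of a given Boolean circuit with constant inputs. It is complete for P [17]. A problem is *P-hard* if the circuit value problem reduces to it by a map in NC [11]. Logarithms are in base two.

## 3 Theoretical Analysis

### 3.1 Hardness of approximation

**Theorem 1 (Hardness of discrepancy minimization)** *Fix a rational $p>2$, or $p=\infty$. There are $\delta>0$ and a map in NC that takes a circuit with $n$ gates to a DM instance of size at most $N=n^{O(1)}$ and a rational $\eta>0$, with the following properties.*

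*(i) If the circuit outputs $0$, then $\|\mathbf M(\mathbf z)\|_{(p)}\le\eta$ for some $\mathbf z\in\Delta_m$ with all $z_i\in[\frac1{2m},\frac3{2m}]$.*

*(ii) If the circuit outputs $1$, then $\|\mathbf M(\mathbf z)\|_{(p)}\ge N^\delta\eta$ for every $\mathbf z\in\mathbb R^m$.*

The first case uses nearly uniform weights, and the second excludes all real weights. The theorem therefore applies to every constraint set between $\Delta_m$ and $\mathbb R^m$. In the instances constructed, the target support is the source support together with one more point, as in sample bias correction. Since Gram matrices can be computed in NC, the kernel formulation of DM is hard as well.

The exponents below two follow by duality.

**Corollary 1** *Fix a rational $p\in[1,2)$. There is $\delta>0$ such that the following problem is P-hard. Given a consistent system of rational equations $\mathbf x_i^\top\mathbf Y\mathbf x_i=b_i$ whose points form an instance of size at most $N$, approximate the least value of $\|\mathbf Y\|_{(p)}$ over its solutions within a factor smaller than $N^\delta$.*

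Because the reduction has polynomial size, it transfers polynomial lower bounds.

**Corollary 2** *For each problem in Theorem 1 and Corollary 1, there is a constant $C$ with the following property. Let $T$ be non-decreasing. If the optimal value can be approximated within a factor smaller than $N^\delta$ by uniform circuits of polynomial size and depth $T(N)$, then the circuit value problem has uniform circuits of polynomial size and depth $T(n^C)+(\log n)^{O(1)}$. Likewise, an approximation algorithm with work space $T(N)$ solves the circuit value problem in space $O(T(n^C))+(\log n)^{O(1)}$.*

Consider a method each of whose iterations applies a fixed NC map to a state of polynomial length. Matrix powers and quadratic minimizations over an affine set are steps of this kind. By Corollary 2, such a method needs more than polylogarithmically many iterations unless P = NC. If polynomial-size circuits for the circuit value problem require depth $n^{\Omega(1)}$, it needs $N^{\Omega(1)}$ iterations.

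On the other side, one least-squares solve approximates the minimum over real weights within $N^{|1/2-1/p|}$. Unless P = NC, the best factor achievable in NC thus lies between two fixed powers of $N$. Our exponent $\delta$ is small, and we do not determine the optimal one. Both corollaries are proven in Appendix B.

### 3.2 Outline of the proof

The unknowns of the reduction describe real functions $F_0,\dots,F_n$ on the states of the circuit. Linear equations require $F_0$ to equal one at the initial state. They also require each difference between consecutive functions, and the value of $F_n$ on accepting states, to be a bilinear form in Fourier characters. The objective is the norm of the matrices of these forms.

If the circuit accepts, a telescoping sum along its computation shows that the matrices are large. If it rejects, we would like to take for $F_t$ the test of equality with the true state at time $t$. That test has $2^n$ Fourier coefficients. A small-bias set [22] gives an approximate test with polynomially many, but a small pointwise error is not enough for our purpose. The error must be a bilinear form of polynomial dimension and small *spectral norm*. The next section constructs a test with this property.

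## 4 Equality tests with spectral certificates

### 4.1 Tiles and certificates

For $\theta\in\mathbb F_2^n$, let $[\theta]$ denote the function $\xi\mapsto(-1)^{\theta\cdot\xi}$ on $\mathbb F_2^n$. These functions are linearly independent, and $[\theta][\theta']=[\theta+\theta']$. A *monomial* is $0$ or $\pm[\theta]$. The function $I_a=\frac12(1-[e_a])$ is the indicator of $\xi_a=1$. It is the average of two monomials. Expectations below are uniform unless stated otherwise.

**Definition 1** *A $k$-tile is a function*

$$\tau=\mathop{\mathbb E}_{\alpha,\beta\in\mathbb F_2^k}\big[(-1)^{\alpha\cdot\beta}A_\alpha B_\beta\big],\tag{2}$$

*given together with the monomials $A_\alpha$ and $B_\beta$. A $(k,w,s)$-certificate for a function $f$, with integers $w,s\ge0$, is a list of $2^s$ $k$-tiles $\tau_b$ such that $f=2^w\,\mathbb E_b[\tau_b]$.*

The Hadamard matrix $((-1)^{\alpha\cdot\beta})$ has norm $2^{k/2}$, so a certificate implies $|f|\le2^{w-k/2}$. We will use the following rules.

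- **(R1)** A monomial times a $k$-tile is a $k$-tile. The product of two $k$-tiles is a $2k$-tile.
- **(R2)** For an $\mathbb F_2$-linear map $\Phi$, the substitution $[\theta]\mapsto[\Phi\theta]$ takes $k$-tiles to $k$-tiles.
- **(R3)** After reindexing, any non-degenerate bilinear form can replace $\alpha\cdot\beta$ in (2). For $k'\ge k$, a $k'$-tile is an average of $4^{k'-k}$ $k$-tiles, obtained by fixing the extra coordinates.
- **(R4)** Suppose that $f_1,\dots,f_R$ have $(k,w_i,s_i)$-certificates with $w_i\le w$ and $s_i+w-w_i\le s$. Then their sum has a $(k,w+\lceil\log R\rceil,s+\lceil\log R\rceil)$-certificate.

To see (R4), raise each $w_i$ to $w$ by appending zero tiles, and repeat each list to length $2^s$. Then concatenate the lists and pad with zero tiles.

**Definition 2** *An $(n,k,w,s)$-system is a list of $2^s$ vectors $\theta_b\in\mathbb F_2^n$ together with, for each $a\in[1,n]$, a $(k,w,s)$-certificate for $I_a\mu$, where $\mu=\mathbb E_b[\theta_b]$.*

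Thus $\mu(0)=1$ and $|\mu(\xi)|\le2^{w-k/2}$ for $\xi\ne0$. We can always increase $s$ by repetition, and decrease $n$ by deleting coordinates.

**Theorem 2 (Certified equality tests)** *For every rational $\gamma\in(0,1)$, there are $c,C>0$ such that the following holds. For every sufficiently large power $k$ of $8$ and every $n\le2^{ck}$, there is an $(n,k,w,s)$-system with $w\le\gamma k$ and $s\le Ck$. It can be constructed by uniform circuits of size $2^{O(k)}$ and depth $k^{O(1)}$.*

The construction alternates two operations, in the manner of Dinur's gap amplification [8]. The first roughly squares $n$. The second doubles $k$ by a derandomized square, as in [13, 25], and the difficulty is to derandomize the certificate along with the test. For this we route the certificate through a hypercube, much as Dinur and Meir [9] route a constraint graph through a graph with linear structure. The idea of proving near-invariance by a chain of bilinear Fourier estimates was suggested by Lafforgue's proof of strong property (T) [18].

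Both operations rest on one identity. Over any field, with $E_{ij}=e_ie_j^\top$,

$$(U+e_i\alpha^\top)(V+e_j\beta^\top)^\top=UV^\top+e_i(V\alpha)^\top+(U\beta)e_j^\top+(\alpha\cdot\beta)E_{ij}.\tag{3}$$

We give the operations next. The choice of parameters that yields Theorem 2 is in Appendix A.

### 4.2 Increasing the dimension

**Lemma 1** *An $(n,k,w,s)$-system with $w\le k\le n$ yields a system with parameters*

$$\big(\lfloor n/k\rfloor^2,\ k,\ w+\lceil\log(2k+1)\rceil,\ 2s+6k\big).$$

*Proof.* Let $d=\lfloor n/k\rfloor$. After deleting coordinates, view the vectors $\theta_b$ as $d\times k$ matrices over $\mathbb F_2$. Define $[U]\odot[V]=[UV^\top]$ and extend bilinearly. The new list consists of all products $\theta_b\theta_{b'}^\top$, so that $\mu'=\mu\odot\mu$.

Fix a coordinate $(i,j)$ of the new space, and let $I=\frac12(1-[E_{ij}])$. In the old space, set

$$J_i=\prod_{l=1}^k(1-I_{il})=\mathbb E_\alpha[e_i\alpha^\top].$$

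By bilinearity,

$$\mu'=(J_i\mu)\odot(J_j\mu)+(\mu-J_i\mu)\odot\mu+(J_i\mu)\odot(\mu-J_j\mu).\tag{4}$$

Since $I\cdot[E_{ij}]=-I$, identity (3) shows that $I$ times the first term equals

$$I\cdot\mathop{\mathbb E}_{U,V}\mathop{\mathbb E}_{\alpha,\beta}\Big[(-1)^{\alpha\cdot\beta}\,[UV^\top+e_i(V\alpha)^\top]\,[(U\beta)e_j^\top]\Big],$$

where $U$ and $V$ range over the old list. This gives a $(k,0,2s+1)$-certificate.

For the other two terms, write

$$\mu-J_i\mu=\sum_{l=1}^k\Big(\prod_{l'<l}(1-I_{il'})\Big)I_{il}\,\mu,$$

and similarly for $j$. Each product in parentheses is an average of $2^k$ monomials, with repetitions. By (R1), each summand has a $(k,w,s+k)$-certificate.

The functions $\mu$ and $J_i\mu$ are averages of $2^{s+k}$ characters, and $UV^\top$ is linear in each argument. By (R2) and (R1), $I$ times the last two terms of (4) is therefore a sum of $2k$ functions with $(k,w,2s+2k+1)$-certificates. Applying (R4) to all $2k+1$ functions concludes the proof. $\square$

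### 4.3 Doubling the order of the tiles

**Lemma 2** *There is an absolute constant $C_0$ such that the following holds. Given an $(n,k,w,s)$-system with $w\le k\le s$ and an integer $\kappa\in[1,k]$, one obtains an $(n,2k,w',s')$-system with*

$$w'\le2w+\kappa+C_0\log(2s),\qquad s\le s'\le s+C_0\,k\sqrt{s/\kappa}.$$

*Proof.* Let $\mathbb F$ be the field with $2^\kappa$ elements. Set $d=\lceil\sqrt{s/\kappa}\rceil$ and $q=\lceil2k/\kappa\rceil$. By repetition, index all lists by $\mathcal B=\mathbb F^{d\times d}$. For two families of functions indexed by $\mathcal B$, define

$$f\ast g=\mathop{\mathbb E}_{b\in\mathcal B}\ \mathop{\mathbb E}_{U,V\in\mathbb F^{d\times q}}\big[f_b\,g_{b+UV^\top}\big].$$

This operation is bilinear. It is also symmetric, because the characteristic is two. The new list consists of the vectors $\theta_b+\theta_{b+UV^\top}$, and $\mu'$ denotes the average of their characters.

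Fix a coordinate $a$, and let $(\tau_b)$ be its certificate. Set $f_b=I_a[\theta_b]$ and $g_b=2^w\tau_b$. Then $\sum_b(f_b-g_b)=0$. Since $I_a^2=I_a$,

$$I_a\mu'=f\ast f=g\ast g+(f-g)\ast(f+g).\tag{5}$$

By (R1), $g\ast g$ has a $(2k,2w,s_0)$-certificate with $s_0=\kappa d^2+2dq\kappa$. It remains to treat the last term of (5).

*Step 1: splitting into monomials.* The function $g_b$ is $2^{w-2k}$ times a sum of $4^k$ monomials. The function $f_b$ is $2^{w-2k}$ times the sum of $2^{2k-w-1}$ copies of each of $[\theta_b]$ and $-[\theta_b+e_a]$. Padding with zeros, we obtain monomials $\phi_{b,l}$ and $\psi_{b,l}$, for $l\in\mathbb F_2^{2k+1}$, such that

$$f_b-g_b=2^{w+1}\,\mathbb E_l[\phi_{b,l}],\qquad f_b+g_b=2^{w+1}\,\mathbb E_l[\psi_{b,l}].$$

The entries of the array $\phi$ sum to zero. By linear independence, each $[\theta]$ occurs in it as often as $-[\theta]$. The array $-\phi$ is thus a rearrangement of $\phi$.

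*Step 2: routing the cancellations.* Fix a basis of $\mathbb F$ over $\mathbb F_2$. The positions $x=(b,l)$ then form a hypercube of dimension $D=\kappa d^2+2k+1$.

Batcher's bitonic network [3] sorts any array on this hypercube in $D(D+1)/2$ rounds. In each round, some of the pairs $\{x,x+e\}$ are exchanged, for a single basis vector $e$. Sort $\phi$ in any fixed order on monomials, and then undo the sorting of $-\phi$. This transforms $\phi$ into $-\phi$ in $D(D+1)$ rounds.

Let $e^t$ be the direction of round $t$. Let $h^t_x$ be the entry at $x$ before that round if $x$ is exchanged, and $0$ otherwise. Round $t$ subtracts $h^t_x-h^t_{x+e^t}$ from the entry at $x$. Hence,

$$2\phi_x=\sum_t\big(h^t_x-h^t_{x+e^t}\big).$$

Rounds whose direction is a coordinate of $l$ vanish upon averaging over $l$. Summing over the other rounds only, we obtain

$$(f-g)\ast(f+g)=2^{2w+1}\sum_t\mathop{\mathbb E}_{l,l'}[\Delta_{t,l,l'}],\tag{6}$$

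where each $\Delta_{t,l,l'}$ has the form

$$\Delta=\mathop{\mathbb E}_{b,U,V}\big[(h_b-h_{b+e})\,\psi_{b+UV^\top}\big]=\mathop{\mathbb E}_{b,U,V}\big[h_b\,(\psi_{b+UV^\top}-\psi_{b+UV^\top+e})\big].$$

Here $h_b=h^t_{b,l}$ and $\psi_b=\psi_{b,l'}$ are monomials, and $e=cE_{ij}$ for some $i,j$ and some non-zero $c\in\mathbb F$.

*Step 3: each round gives tiles.* Draw $\alpha,\beta\in\mathbb F^q$ uniformly. Replace $U$ by $U+e_i\alpha^\top$ and $V$ by $V+e_j\beta^\top$, and then replace $b$ by $b+e_i(V\alpha)^\top$. None of these substitutions changes the expectation. By (3),

$$\Delta=\mathop{\mathbb E}_{b,U,V}\mathop{\mathbb E}_{\al…pha,\beta}\Big[A_\alpha\big(B_\beta(\alpha\cdot\beta)-B_\beta(\alpha\cdot\beta+c)\big)\Big],$$

where the inner expectation is over $\alpha,\beta$ and

$$A_\alpha=h_{b+e_i(V\alpha)^\top},\qquad B_\beta(\zeta)=\psi_{b+UV^\top+(U\beta)e_j^\top+\zeta E_{ij}}.$$

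Let $\chi(\zeta)=(-1)^{\operatorname{Tr}\zeta}$, where $\operatorname{Tr}$ is the trace from $\mathbb F$ to $\mathbb F_2$. Fourier inversion on $\mathbb F$ gives

$$B_\beta(\zeta')=\sum_{\lambda\in\mathbb F}\chi(\lambda\zeta')\,\mathbb E_\zeta[\chi(\lambda\zeta)B_\beta(\zeta)].$$

Exactly half of the elements $\lambda$ satisfy $\chi(\lambda c)=-1$, and all of these are non-zero. Therefore,

$$\Delta=2^\kappa\mathop{\mathbb E}_{b,U,V,\zeta}\ \mathop{\mathbb E}_{\lambda:\,\chi(\lambda c)=-1}\ \mathop{\mathbb E}_{\alpha,\beta}\Big[\chi(\lambda\,\alpha\cdot\beta)\,A_\alpha\,\big(\chi(\lambda\zeta)B_\beta(\zeta)\big)\Big].\tag{7}$$

For $\lambda\ne0$, the form $\operatorname{Tr}(\lambda\,\alpha\cdot\beta)$ is non-degenerate over $\mathbb F_2$. By (R3), the innermost expectation is a $q\kappa$-tile, and hence an average of at most $4^\kappa$ tiles of order $2k$.

*Step 4: counting.* By (7), each term of the sum (6), including its factor $2^{2w+1}$, has a $(2k,\,2w+\kappa+1,\,s_0+4k+4\kappa+2)$-certificate. Together with $g\ast g$, there are at most $D(D+1)+1$ terms. We have

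$$d\le2\sqrt{s/\kappa},\qquad \kappa d^2\le s+3\sqrt{s\kappa},\qquad q\kappa\le3k,\qquad D\le7s.$$

Applying (R4), and repeating the new list of $2^{s_0}$ vectors to the same length, gives the stated bounds. $\square$

Taking independent pairs would double $s$. Lemma 2 adds only a lower-order term when $k$ is small compared with $\sqrt{s\kappa}$. This is what keeps the final construction of polynomial size.

## 5 Optimization Problems

### 5.1 From circuits to linear equations

Consider a circuit with $n\ge2$ gates in topological order, the last being the output. Gate $t$ applies a function $g_t:\{0,1\}^2\to\{0,1\}$ to the gates $a_t,a'_t<t$. For a constant gate, let $a_t$ and $a'_t$ be arbitrary indices other than $t$. Define

$$\pi_t(\xi)=\xi+g_t(\xi_{a_t},\xi_{a'_t})\,e_t,\qquad c_0=0,\qquad c_t=\pi_t(c_{t-1}).$$

The output of the circuit is $I_n(c_n)$. We also set $a_{n+1}=a'_{n+1}=n$.

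**Proposition 1** *Suppose we are given such a circuit and an $(n,k,w,s)$-system with $w\le k$ and $k\ge4$. Let*

$$L=8(n+1)2^s,\qquad \varepsilon=2^{w+2-s-3k/2}.$$

*One can construct in NC a matrix $\mathbf W\in\{0,1\}^{R\times J}$, with $R,J\le(n2^{k+s})^{O(1)}$, and designate some coordinates of $\mathbf y\in\mathbb R^J$ as the entries of $L$ matrices $X_\ell$ of order $2^k$, so that the following hold.*

*(a) If the circuit outputs $0$, then $\mathbf W\mathbf y=e_1$ has a solution with $\|\mathbf y\|_\infty\le1$ and $\|X_\ell\|\le\varepsilon$ for all $\ell$.*

*(b) If the circuit outputs $1$, then $\|\mathbf W\mathbf y-e_1\|_\infty\le1/(15RJ)$ implies $\sum_\ell\|X_\ell\|\ge2^{-k}$.*

*Proof.* Introduce unknowns $y_{t,b}$, and let $F_t=\sum_by_{t,b}[\theta_b]$ for $t\in[0,n]$. Set

$$G_t=F_t\circ\pi_t-F_{t-1}\quad(1\le t\le n),\qquad G_{n+1}=-I_nF_n.$$

The matrices are indexed by $\ell=(t,a,\omega,b)$. Here $t\in[1,n+1]$, $a$ is one of $a_t,a'_t$, $\omega$ is one of the four $\mathbb F_2$-combinations of $e_{a_t}$ and $e_{a'_t}$, and $b$ indexes the certificate for $I_a\mu$. Coincident choices are counted separately, so there are $L$ indices.

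Write the monomials of the corresponding tile $\tau_{a,b}$ as $A_\alpha=\sigma_\alpha[\vartheta_\alpha]$ and $B_\beta=\sigma'_\beta[\vartheta'_\beta]$, with coefficients in $\{0,\pm1\}$. Define the vectors of characters $u_\ell=([\omega+\vartheta_\alpha])_\alpha$ and $v_\ell=([\vartheta'_\beta])_\beta$. The equations are

$$F_0(0)=1,\qquad 2G_t=\sum_{\ell=(t,\cdot,\cdot,\cdot)}u_\ell^\top X_\ell\,v_\ell\quad(1\le t\le n+1).\tag{8}$$

Each identity of functions gives one scalar equation for each character occurring in it.

We have $[\theta]\circ\pi_t=[\theta]\cdot(-1)^{(\theta\cdot e_t)g_t}$, and a $\pm1$-valued function of two bits has Fourier coefficients in $\{0,\pm\frac12,\pm1\}$. Thus there are polynomially many equations. With the entries of the $X_\ell$ given coefficients in $\{0,1\}$, the $y_{t,b}$ have coefficients in $\{0,\pm1,\pm2\}$.

To make all coefficients $0$ or $1$, give each $y=y_{t,b}$ three companions with the equations

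$$y+y'=y'+y''=y''+y'''=0,$$

and replace $-y$, $2y$ and $-2y$ by $y'$, $y+y''$ and $y'+y'''$. This defines $\mathbf W\mathbf y=e_1$, whose first equation is $F_0(0)=1$. The construction does not use the states $c_t$, and it is in NC.

*(a)* Take $F_t(\xi)=\mu(\xi+c_t)$, so that $y_{t,b}=\pm2^{-s}$ and $F_0(0)=1$.

Fix $t\le n$ and write $\bar\xi=\xi+c_{t-1}$. Let $\Gamma(\xi)$ be the indicator that gate $t$ takes different values on $\xi$ and on $c_{t-1}$. Then $\pi_t(\xi)+c_t=\bar\xi+\Gamma(\xi)e_t$, and so

$$G_t(\xi)=\Gamma(\xi)\big(\mu(\bar\xi+e_t)-\mu(\bar\xi)\big).$$

The function $\Gamma$ vanishes when $\bar\xi_{a_t}=\bar\xi_{a'_t}=0$. It can therefore be written as

$$\Gamma=\Gamma\,I_{a_t}(\bar\xi)+\Gamma\,(1-I_{a_t}(\bar\xi))\,I_{a'_t}(\bar\xi)=\sum_a\Gamma_a(\xi)\,I_a(\bar\xi),$$

where the two functions $\Gamma_a$ take values in $\{0,1\}$ and depend only on $\xi_{a_t},\xi_{a'_t}$. Since $a\ne t$, we have $I_a(\bar\xi)=I_a(\bar\xi+e_t)$. The certificates now give

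$$2G_t(\xi)=2^{w+1-s}\sum_{a,b}\Gamma_a(\xi)\big(\tau_{a,b}(\bar\xi+e_t)-\tau_{a,b}(\bar\xi)\big).$$

Translating a tile changes only the signs of its monomials. Expanding $\Gamma_a=\sum_\omega\widehat\Gamma_a(\omega)[\omega]$ with $|\widehat\Gamma_a(\omega)|\le1$, we see that (8) holds with

$$X_\ell=2^{w+1-s-2k}\,\widehat\Gamma_a(\omega)\,(S_\ell-S'_\ell).$$

Here $S_\ell$ and $S'_\ell$ are Hadamard matrices whose rows and columns have been multiplied by $0$ or $\pm1$. Each has norm at most $2^{k/2}$, so $\|X_\ell\|\le\varepsilon\le1$.

For $t=n+1$, the last coordinate of $c_n$ is $0$, so $G_{n+1}(\xi)=-(I_n\mu)(\xi+c_n)$. The certificate for $I_n\mu$ gives matrices satisfying the same bound.

*(b)* Eliminating the companions, we find that every scalar equation of (8) holds up to an error of $(4J+1)/(15RJ)\le1/(3R)$. In particular, $F_0(0)\ge2/3$. Since $I_n(c_n)=1$,

$$\sum_{t=1}^{n+1}G_t(c_{t-1})=\sum_{t=1}^n\big(F_t(c_t)-F_{t-1}(c_{t-1})\big)-F_n(c_n)=-F_0(0).$$

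Evaluate the $t$-th identity of (8) at $c_{t-1}$ and sum over $t$. Characters take values $\pm1$. The errors therefore total at most $1/3$, and each bilinear form is at most $2^k\|X_\ell\|$ in absolute value. This gives

$$\tfrac43\le2^k\sum_\ell\|X_\ell\|+\tfrac13,$$

which concludes the proof. $\square$

### 5.2 From linear equations to samples

*Proof of Theorem 1.* Let $\gamma=\frac13(\frac12-\frac1p)$. Choose a power $k$ of $8$, with $k=O(\log n)$, such that Theorem 2 applies and $2^{\gamma k}\ge256(n+1)$. Apply Proposition 1 to the resulting system, and let $X$ be the block-diagonal matrix with blocks $X_\ell$.

*The samples.* The points have three groups of coordinates: one coordinate for each row of $X$, one for each column of $X$, and one for each of the $R$ equations. Let $\Lambda=15RJ$. Let $\Sigma$ be a set of at most $2R$ vectors in $\{\pm1\}^R$ with mean $0$ and second-moment matrix equal to the identity. It can be obtained from $R$ non-constant columns of a Sylvester–Hadamard matrix.

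For an unknown $y_j$ that is the entry of $X$ in row $\alpha$ and column $\beta$, let $\mathbf u_j=e_\alpha+e_\beta$, a vector supported on the first two groups. For any other unknown, let $\mathbf u_j=0$. The source sample consists of:

- the points $(\mathbf u_j,\ \Lambda\operatorname{diag}(\sigma)\mathbf We_j)$, for $j\in[1,J]$ and $\sigma\in\Sigma$;
- the points $(e_\alpha,0)$, for each coordinate $\alpha$ of the first two groups;
- the origin.

Let $m$ be its size and let $\mathbf x_0=(0,\Lambda e_1)$. The target sample consists of $\mathbf x_0$ and $2^{k+3}m$ copies of each source point. Let $\rho=1/(1+2^{k+3}m^2)$ be the mass of $\mathbf x_0$. With the change of variables $z_i=(1-\rho)/m+\rho\nu_i$, we have

$$\mathbf M(\mathbf z)=\rho\,\mathbf Z,\qquad \mathbf Z=\mathbf x_0\mathbf x_0^\top-\sum_i\nu_i\mathbf x_i\mathbf x_i^\top.$$

The instance is computed in NC and has size at most $N=2^{O(k)}=n^{O(1)}$.

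*Output $0$.* Take $\mathbf y$ from Proposition 1(a). Give each point indexed by $(j,\sigma)$ the coefficient $\nu=y_j/|\Sigma|$.

Averaging over $\sigma$ removes all entries between the first two groups and the third. It also makes the third diagonal block of $\mathbf Z$ equal to $\Lambda^2\operatorname{diag}(e_1-\mathbf W\mathbf y)=0$. Choose the coefficients of the points $(e_\alpha,0)$ to cancel the remaining diagonal entries, and that of the origin so that $\sum_i\nu_i=1$.

Then $|\nu_i|\le2^km$ for all $i$, so $|z_i-1/m|\le1/(2m)$ and $\mathbf z\in\Delta_m$. The only non-zero blocks of $\mathbf Z$ are $-X$ and $-X^\top$. Hence,

$$\|\mathbf Z\|_{(p)}\le\eta_0:=\varepsilon\,(2^{k+1}L)^{1/p}.$$

*Output $1$.* Let $\nu$ be an arbitrary real vector, and define $y_j=\sum_\sigma\nu_{j,\sigma}$. We claim that

$$\|\mathbf Z\|_{(p)}\ge\eta_1:=2^{-k}L^{1/p-1}.$$

Since $\eta_1\le1$, we may assume that $\|\mathbf Z\|_{(p)}\le1$. The diagonal of the third block of $\mathbf Z$ is $\Lambda^2(e_1-\mathbf W\mathbf y)$, so Proposition 1(b) applies to $\mathbf y$. The block of $\mathbf Z$ between the first two groups is $-X$. By Hölder's inequality,

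$$\|\mathbf Z\|_{(p)}\ge\|X\|_{(p)}\ge L^{1/p-1}\sum_\ell\|X_\ell\|\ge\eta_1.$$

*The gap.* Since $L\varepsilon=32(n+1)2^{w-3k/2}$ and $w\le\gamma k$,

$$\frac{\eta_1}{\eta_0}\ge\frac{2^{(1/2-1/p)k-w}}{64(n+1)}\ge4\cdot2^{\gamma k}.$$

Take for $\eta$ a power of two in $[\rho\eta_0,4\rho\eta_0]$. Since $N=2^{O(k)}$, we have $2^{\gamma k}\ge N^\delta$ for a constant $\delta>0$ depending only on $p$. $\square$

## 6 Conclusion

We proved that discrepancy minimization is P-hard to approximate within a fixed power of the instance size, even with unrestricted real weights. The same holds for minimization over an affine space in any Schatten norm with a rational or infinite exponent other than two. In the worst case, and unless P = NC, the gain over a Frobenius norm fit cannot be obtained in polylogarithmically many rounds of linear algebra.

These results do not rule out faster sequential algorithms, or algorithms with additive guarantees. They leave open the optimal exponent $\delta$ and the complexity of the problem for a fixed non-linear kernel such as the Gaussian kernel. They also do not cover vector $\ell_p$ norms, since our certificates use the spectral norm of non-diagonal blocks.

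## Appendix

### A Proof of Theorem 2

Write the desired order of the tiles as $S=K^3$, with $K$ a power of two, and let $k$ denote the current order. The first phase builds up the dimension while the tiles remain small. The second enlarges the tiles.

*Phase 1.* Let $k_0\ge8$ be a large power of two depending only on $\gamma$. The list of all vectors of $\mathbb F_2^{k_0^3}$ satisfies $I_a\mu=0$ for every $a$. With zero tiles, it forms a $(k_0^3,k_0,0,k_0^3)$-system.

A round applies Lemma 1 three times, and then Lemma 2 with $\kappa=1$. It doubles $k$. We claim that at the start of every round,

$$k^3\le s\le2k^3,\qquad w\le\frac{\gamma k}2,\qquad t:=\log\frac n{4k^2}\ge\frac{(k/k_0)^3+1}2.\tag{A.1}$$

These inequalities hold initially. For large $k_0$, they imply the hypotheses of both lemmas throughout the round.

In one round, $s$ becomes at least $8s$ and at most $8s+O(k\sqrt s)$. Thus $s/k^3$ is multiplied by a factor between $1$ and $1+O(k^{-1/2})$. Also, $w$ becomes at most $2w+O(\log k)$, so $w/k$ increases by at most $O((\log k)/k)$. The implied constants are absolute. The sums of $k^{-1/2}$ and of $(\log k)/k$ over the powers of two $k\ge k_0$ tend to zero as $k_0$ grows. For large $k_0$, the first two conditions of (A.1) therefore persist.

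Since $\lfloor n/k\rfloor\ge n/(2k)$, each application of Lemma 1 at least doubles $t$. Doubling $k$ subtracts $2$ from $t$. A round thus replaces $t$ by at least $8t-2$, which preserves the third condition.

Stop when $k=K$. The dimension is then at least $2^{cS}$ with $c=1/(2k_0^3)$. It is also at most $2^S$, since $\log n$ grows by a factor of at most $8$ per round. Delete coordinates to reach the desired dimension.

*Phase 2.* For $k=K,2K,\dots,S/2$, apply Lemma 2 with

$$\kappa=\Big\lceil\frac\gamma4\,k\sqrt{k/S}\Big\rceil.$$

We always have $s\ge S\ge k$. Each application multiplies $s$ by at most

$$1+\frac{C_0k}{\sqrt{s\kappa}}\le1+2C_0\gamma^{-1/2}(k/S)^{1/4}.$$

The terms $(k/S)^{1/4}$ form a geometric series with bounded sum. Hence $s\le CS$ throughout, with $C$ depending only on $\gamma$.

Each application increases $w/k$ by at most $\frac\gamma8\sqrt{k/S}+O_\gamma(\log K)/k$. The total increase is at most

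$$\frac\gamma8\sum_{i\ge1}2^{-i/2}+O_\gamma\Big(\frac{\log K}K\Big)\le\frac\gamma2$$

for large $K$. Thus $w\le\gamma k$ at every stage, which also justifies each application of the lemma. The final system has the required parameters.

*Complexity.* There are $O(\log S)$ applications of the lemmas, and every intermediate system has a description of length $2^{O(S)}$. Each application consists of copying and indexing, arithmetic on vectors over $\mathbb F_2$, bitonic sorting, and arithmetic in a field with at most $2^S$ elements. The field and the changes of basis in (R3) are found by exhaustive search and linear algebra. All coordinates $a$ are handled in parallel. These operations have uniform circuits of size $2^{O(S)}$ and depth $S^{O(1)}$, and so does their composition. $\square$

### B Proof of Corollaries 1 and 2

*Proof of Corollary 1.* Apply Theorem 1 with the conjugate exponent $p'\in(2,\infty]$, and let $v=\min_{\mathbf z\in\mathbb R^m}\|\mathbf M(\mathbf z)\|_{(p')}$. By Section 5.2, $v/\rho$ is the distance from $\mathbf x_0\mathbf x_0^\top$ to the span of the matrices $\mathbf x_i\mathbf x_i^\top$, $i\ge1$.

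Whether $v=0$ is a rank computation, which is in NC. If $v=0$, the circuit outputs $0$, and the reduction returns a fixed instance with the corresponding answer. Otherwise, the duality formula for the distance to a subspace gives

$$\min\big\{\|\mathbf Y\|_{(p)}:\ \mathbf x_0^\top\mathbf Y\mathbf x_0=1,\ \ \mathbf x_i^\top\mathbf Y\mathbf x_i=0\ \text{ for } i\in[1,m]\big\}=\rho/v.$$

This value is at least $\rho/\eta$ if the circuit outputs $0$, and at most $N^{-\delta}\rho/\eta$ if it outputs $1$. $\square$

*Proof of Corollary 2.* An estimate that lies between the optimal value and that value times a factor smaller than $N^\delta$ distinguishes the two cases of the reduction. Compose the reduction with the approximation algorithm and compare the result with the threshold. Since $N\le n^C$, this gives the bound on depth.

For the bound on space, recompute each bit of the instance whenever it is needed. A function in NC is computable in polylogarithmic space, so this adds $(\log n)^{O(1)}$ to the work space. $\square$
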